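# Generic Stability and Almost-Sure Cubic Convergence of Blurring Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blurring mean shift (BMS) with a smoothly truncated kernel converges cubically when its limit is stable, that is, when no two limiting clusters lie exactly at the truncation distance. Yamasaki and Tanaka conjectured that the limit is stable for almost all data. We prove this conjecture, for every sample size and dimension, for a class of twice differentiable kernels that includes the triweight and quadweight kernels. The exceptional data form a closed rectifiable set of codimension one. For one-dimensional data we also cover less smooth kernels, including the biweight. We then show that the conjecture is false in the generality in which it was posed. Two different mechanisms, one for each of our two regularity assumptions, can make an open set of data converge to unstable limits more slowly than cubically.

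## 1 Introduction

Blurring mean shift [1], [2] clusters data $x_1,\dots,x_n\in\mathbb R^d$ by repeatedly replacing each point with a weighted mean of the current points. Given a weight function $G$ and a bandwidth $h$, it sets $y_{1,i}=x_i$ and iterates

$$
y_{t+1,i}=\frac{\sum_{j=1}^n G\big(\frac{y_{t,i}-y_{t,j}}h\big)\,y_{t,j}}{\sum_{j=1}^n G\big(\frac{y_{t,i}-y_{t,j}}h\big)},\qquad i\in[n]:=\{1,\dots,n\}. \tag{1}
$$

Points with a common limit form a cluster. Several clusters can arise only if $G$ is truncated [2].

The main attraction of BMS is its speed. Carreira-Perpiñán [3] found cubic convergence for a Gaussian population. Yamasaki and Tanaka [4] extended this to finite samples with several clusters. For smoothly truncated kernels, however, their theorem assumes that no two limiting clusters lie exactly at the truncation distance. This is a condition on the unknown limit, and without it their rate bound can be merely polynomial. They conjectured that the condition holds for almost all data, and asked whether it can fail.

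The contributions of this paper are as follows.

- We prove the conjecture in every dimension for kernels such as the triweight and quadweight (Theorem 2). For data with a joint density, BMS with these kernels therefore converges cubically with probability one, and its clustering is unchanged by small perturbations of the data. In one dimension we prove the same for the biweight (Theorem 3).
- We show that unstable limits occur and can be approached more slowly. The worst order of convergence for the triweight is exactly two, whereas the quadweight is cubic for all data (Theorem 4).
- We disprove the conjecture for general kernels (Theorems 5 and 6). The first counterexample satisfies all four kernel assumptions of [4].

For the biweight in dimension $d\ge2$ our result is partial. It covers the orbits whose interaction graph is eventually constant.

Section 2 sets up the notation, and Section 3 reviews earlier work. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

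## 2 Preparation

### 2.1 Basic Assumptions on Kernel

Let $n\ge2$. We rescale the data so that the truncation distance is $1$, and write the weights in (1) as a function $\phi$ of the squared distance. For a configuration $y=(y_1,\dots,y_n)\in\mathbb R^{nd}$, put

$$
G_{ij}(y)=\phi(\|y_i-y_j\|^2),\qquad s_i(y)=\sum_jG_{ij}(y),\qquad F_i(y)=\frac1{s_i(y)}\sum_jG_{ij}(y)y_j .
$$

BMS is the iteration of the map $F$, and the associated kernel is $K(v)\propto\int_{\|v\|^2}^\infty\phi$. The following assumption is in force throughout. It describes the $C^1$ truncated kernels with convex profile considered in [4].

**Assumption 1.** The function $\phi:[0,\infty)\to[0,1]$ is continuous and non-increasing, $\phi(0)=1$, and $\phi(s)>0$ exactly when $s<1$.

The other assumptions are invoked as needed. The first concerns the interior of the support, and the other two concern its edge.

**Assumption 2.** The function $\phi$ is real analytic on $[0,1)$, including at $0$, and $\phi'(0)<0$.

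**Assumption 3.** The function $\phi$ is $C^1$, and $|\phi'(s)|\le C(1-s)^\alpha$ on $[0,1]$ for some $C>0$ and $\alpha\in(0,2]$.

**Assumption 4.** One has $-\phi'(s)\ge\phi(s)$ for all $s<1$ sufficiently close to $1$.

The function $\phi(s)=(1-s)_+^k$ satisfies Assumptions 1, 2 and 4 for every real $k>0$. For $k>1$ it satisfies Assumption 3 with $\alpha=\min\{k-1,2\}$. The biweight, triweight and quadweight kernels correspond to $k=1,2,3$.

### 2.2 Graph-Theoretic Representation

The *BMS graph* of $y$ joins distinct $i,j\in[n]$ when $\|y_i-y_j\|<1$. By [4, Theorem 7], $y$ is a fixed point of $F$ if and only if any two of its points coincide or are at distance at least $1$.

The *clusters* of a fixed point are its classes of indices with coinciding points. Two clusters at distance exactly $1$ form a *contact*. The clusters and contacts make up the *type* of the fixed point. A fixed point is *stable* if it has no contact, and *unstable* otherwise. Equivalently, it is stable when its BMS graph is unchanged by small perturbations, which is the definition in [4].

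### 2.3 Thin Sets

We call a subset of $\mathbb R^{nd}$ *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{nd-1}$. A thin set has Hausdorff dimension at most $nd-1$, and hence Lebesgue measure zero. We use two standard criteria.

- **(a1)** The zero set of a nonzero analytic function on a connected open set is thin. Indeed, each zero is a regular zero of the function or of one of its partial derivatives of some order.
- **(a2)** A set $Z$ is thin if the directions $(y-y')/\|y-y'\|$, for distinct $y,y'\in Z$, avoid a neighborhood of some unit vector $v$. Indeed, they then also avoid a neighborhood of $-v$, so $Z$ is a Lipschitz graph over a subset of $v^\perp$.

## 3 Review of Previous Work

### 3.1 Convergence Guarantee

Touri and Nedić [5, Theorem 1] proved the following. If stochastic matrices $A_t$ have diagonal entries bounded away from zero, and there is $c>0$ such that

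$$
\sum_{i\in S,\,j\notin S}(A_t)_{ij}\ge c\sum_{i\notin S,\,j\in S}(A_t)_{ij}
$$

for all $t$ and $S$, then the products $A_t\cdots A_1$ converge. Related convergence results for opinion dynamics are due to Jabin and Motsch [6]. We use the following consequences of the existing theory.

**Proposition 1 (Convergence and ascent; [4], [5]).** *Every orbit $(y_t)$ of $F$ converges to a fixed point. The function $L(y)=\sum_{i,j}\int_{\|y_i-y_j\|^2}^\infty\phi$ satisfies*

$$
L(y_{t+1})-L(y_t)\ge4\|y_{t+1}-y_t\|^2. \tag{2}
$$

We can therefore define the *exceptional set*

$$
\mathcal X=\{x\in\mathbb R^{nd}\mid \lim_{t\to\infty}F^t(x)\text{ is unstable}\}.
$$

### 3.2 Convergence Rate Bounds and the Conjecture

For subanalytic kernels with Lipschitz gradient, [4, Theorem 6] bounds the rate in terms of a Łojasiewicz exponent of $L$. Outside $\mathcal X$, [4, Theorem 8] improves this to cubic convergence. The conjecture of [4, Section 4.4] is that $\mathcal X$ has zero volume.

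Trigano, Sepulcre and Lapidot [7] later proved almost-sure cluster formation for a variant that draws a random point and a random bandwidth at every step. Their randomness is in the algorithm, and their result does not concern $\mathcal X$.

### 3.3 Avoidance of Saddle Points

BMS is a preconditioned gradient ascent for $L$ [2], [4], so the conjecture resembles saddle avoidance. We borrow the two-step scheme of that theory [8]: show that a local set of convergent orbits is small, and show that preimages of small sets are small.

Neither step follows from the existing theorems. The first normally uses an eigenvalue larger than $1$. At an unstable fixed point, however, $DF$ is a projection for the triweight, and it does not exist for the biweight. The second step is known for gradient descent with small step sizes [8] or with almost every step size [9], [10]. BMS has no free step size, and its Jacobian can be singular.

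## 4 Convergence Analysis

### 4.1 Properties of the Update Map

**Proposition 2 (Robustness of stable limits).** *The set $\mathcal X$ is closed and has Hausdorff dimension at least $nd-1$. The partition into limiting clusters is locally constant outside $\mathcal X$.*

Our global tool says that BMS cannot collapse a set of positive volume in finitely many steps.

**Theorem 1 (Preimages of thin sets).** *Under Assumption 2, $F^{-1}(Z)$ is thin whenever $Z$ is thin.*

The proof freezes the BMS graph and continues the update analytically to nearly coincident points. There the degenerate part of the Jacobian is the Hessian of a positive quartic form, whatever the graph.

### 4.2 Generic Stability

**Theorem 2 (Generic stability in every dimension).** *Under Assumptions 2 and 3, $\mathcal X$ is thin for all $n$ and $d$. It is thus a closed null set of Hausdorff dimension exactly $nd-1$.*

Without Assumption 3, clusters in contact can interact at first order. We can control this interaction in two situations.

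**Theorem 3 (Generic stability for less smooth kernels).** *Suppose that Assumption 2 holds.*

- **(b1)** *If $d=1$ and Assumption 4 holds, then $\mathcal X$ is thin.*
- **(b2)** *Let $d$ be arbitrary, and suppose that $\phi|_{[0,1]}$ extends analytically past $1$, as it does for the biweight. Then the data in $\mathcal X$ whose orbit has an eventually constant BMS graph form a thin set.*

### 4.3 Convergence Rates

Write $e_t=\|y_t-\lim_sy_s\|$. We write $a_t\asymp b_t$ if the ratio lies between two positive constants for all large $t$. Constants in the next theorem may depend on the data.

**Theorem 4 (Typical and exceptional rates).**

- **(c1)** *Under Assumption 2, $e_{t+1}=O(e_t^3)$ for all data outside $\mathcal X$. Outside a further thin set, if some limiting cluster has at least two members, then $e_t>0$ and $e_{t+1}\asymp e_t^3$. Accuracy $\epsilon$ is then reached after $\log_3\log(1/\epsilon)+O(1)$ iterations.*
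- **(c2)** *Under Assumption 3, $e_{t+1}=O(e_t^{1+\alpha})$ for all data.*
- **(c3)** *For all $n\ge3$ and $d\ge1$, there are data in $\mathcal X$ with $e_{t+1}\asymp e_t^2$ for the triweight, and data in $\mathcal X$ with $e_t\asymp(2-\sqrt{7/2})^t$ for the biweight.*

The upper bound in (c1) is essentially [4, Theorem 8]. Theorems 2 and 3 (b1) make it an almost-sure statement.

### 4.4 Failure of the Conjecture for General Kernels

Neither assumption of Theorem 2 can be dropped.

**Theorem 5 (Counterexample without Assumption 2).** *There is a piecewise analytic $\phi$ satisfying Assumptions 1 and 3 with the following property. For all $n\ge3$ and $d\ge1$, $\mathcal X$ contains a nonempty open set on which $e_{t+1}\asymp e_t^2$. The kernel satisfies Assumptions 1–4 of [4].*

**Theorem 6 (Counterexample without Assumption 3).** *There are $\lambda\in(0,1)$ and a function $\phi$ satisfying Assumptions 1, 2 and 4, with $-\phi'$ bounded between positive constants on $[0,1)$, with the following property. For all $d\ge2$ and all sufficiently large $n$, $\mathcal X$ contains a nonempty open set on which $e_t\asymp\lambda^t$.*

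In Theorem 5, one step collapses an open set. In Theorem 6 no such collapse is possible, and the unstable configurations themselves attract an open set. By (b1), the conjecture for this second kernel is true on the line and false in the plane.

## 5 Proof of Theoretical Results

### 5.1 Proof of Propositions 1 and 2

Since $1\le s_i\le n$, the matrix $A_{ij}=G_{ij}/s_i$ satisfies $A_{ii}\ge1/n$ and $A_{ij}\ge A_{ji}/n$. The theorem of [5] gives convergence, and the limit is fixed because $F$ is continuous. Inequality (2) is [4, Lemma 1] in our normalization. This proves Proposition 1.

Given a stable fixed point, surround its clusters with open balls of diameter less than $1$ and mutual distances greater than $1$. The configurations with every point in its own ball form an open set. For such a configuration, the convex hull of the points in each ball can only shrink under $F$. Its limit is therefore stable and has the same clusters. Continuity of $F$ now gives the closedness and local constancy in Proposition 2.

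Finally, $\mathcal X$ contains the hypersurface of fixed points with $\|y_1-y_2\|=1$ and all other distances greater than $1$. ∎

### 5.2 Proof of Theorem 1

Fix a graph $\Gamma$ on $[n]$. Let $W$ be its adjacency matrix plus the identity, acting on configurations by $(Wy)_i=\sum_jW_{ij}y_j$. Define $F^\Gamma$ and $s_i^\Gamma$ like $F$ and $s_i$, using the weights $W_{ij}G_{ij}$. The map $F^\Gamma$ is analytic on

$$
\Omega_\Gamma=\{y\mid \|y_i-y_j\|<1\text{ for all edges }\{i,j\}\text{ of }\Gamma\}.
$$

This set is open and convex, and it contains $0$. A configuration with BMS graph $\Gamma$ lies in $\Omega_\Gamma$ and satisfies $F(y)=F^\Gamma(y)$.

It suffices to show that $\det DF^\Gamma\not\equiv0$ on $\Omega_\Gamma$. The critical set is then thin by (a1), and its complement is covered by countably many open sets on which $F^\Gamma$ is bi-Lipschitz. Hence $(F^\Gamma)^{-1}(Z)$ is thin, and we take the union over $\Gamma$.

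Let $\mathcal K=\ker W\subseteq\mathbb R^{nd}$. If $\mathcal K=\{0\}$, then $DF^\Gamma(0)$ is invertible. Otherwise put $c=-\phi'(0)>0$ and

$$
C_i(y)=\sum_jW_{ij}\|y_i-y_j\|^2y_j .
$$

The numerator of $F^\Gamma$ is $Wy-cC(y)+O(\|y\|^5)$. For $x\in\mathcal K$ we have $F^\Gamma(\epsilon x)=O(\epsilon^3)$ and $Ds_i^\Gamma(\epsilon x)=O(\epsilon)$. Therefore

$$
\operatorname{diag}\big(s_i^\Gamma(\epsilon x)\big)\,DF^\Gamma(\epsilon x)=W-c\epsilon^2DC(x)+O(\epsilon^4). \tag{3}
$$

Take $x,v\in\mathcal K$ and expand $\|x_i-x_j\|^2$ in $\langle v,C(x)\rangle$. The terms with $\|x_i\|^2$ vanish on summing over $j$. Those with $\|x_j\|^2$ vanish on summing over $i$. What remains is

$$
\langle v,C(x)\rangle=-2\sum_{i,j}W_{ij}\langle x_i,x_j\rangle\langle v_i,x_j\rangle=-\tfrac12DQ(x)v, \tag{4}
$$

where $Q$ is the quartic form on $\mathcal K$ given by

$$
Q(x)=\sum_{i,j}W_{ij}\langle x_i,x_j\rangle^2\ \ge\ \sum_i\|x_i\|^4 .
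$$

Choose $x$ to minimize $Q$ on the unit sphere of $\mathcal K$, and let $q>0$ be the minimum. The function $Q-q\|\cdot\|^4$ is non-negative on $\mathcal K$ and vanishes at $x$. Hence $\nabla^2Q(x)\succeq4qI$.

Write (3) in blocks with respect to $\mathcal K^\perp\oplus\mathcal K$. The first diagonal block tends to an invertible matrix, and the off-diagonal blocks are $O(\epsilon^2)$. By (4), the Schur complement is $\frac c2\epsilon^2\nabla^2Q(x)+O(\epsilon^4)$. It is invertible for small $\epsilon>0$. ∎

### 5.3 Proof of Theorem 2

For a fixed point $\bar y$, let $Z(\bar y,\epsilon)$ be the set of configurations whose orbit stays in the open ball $B(\bar y,\epsilon)$ and whose limit has the type of $\bar y$.

**Lemma 1.** *Suppose that Assumption 2 holds and that, for each unstable fixed point $\bar y$, the set $Z(\bar y,\epsilon)$ is thin for some $\epsilon>0$. Then $\mathcal X$ is thin.*

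*Proof.* For each of the finitely many unstable types, countably many of these balls, centered at fixed points of that type, cover all fixed points of that type. An orbit whose limit has that type eventually stays in one of them. So $\mathcal X$ is covered by countably many sets $F^{-t}(Z(\bar y,\epsilon))$, and Theorem 1 applies. ∎

Now fix a fixed point $\bar y$. Let $P$ be the orthogonal projection that replaces each point by the mean over its cluster in $\bar y$. Let $\mathcal F$ be the set of fixed points in the closure of $B(\bar y,\epsilon)$. For small $\epsilon$, they all have the clusters of $\bar y$. Constants in the rest of this subsection depend only on $\bar y$ and $\phi$.

**Lemma 2.** *Suppose that Assumption 3 holds and that $\epsilon$ is small. If $y$ and $y'$ are both within distance $e\le2\epsilon$ of $\mathcal F$, then*

$$
\|F(y)-F(y')-P(y-y')\|\le Ce^\alpha\|y-y'\|.
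$$

*Proof.* With $u=y-y'$, we have the identity

$$
s_i(y)\big(F_i(y)-F_i(y')\big)=\sum_jG_{ij}(y)u_j+\sum_j\big(G_{ij}(y)-G_{ij}(y')\big)\big(y'_j-F_i(y')\big). \tag{5}
$$

If $i$ and $j$ are in different clusters, their distance is at least $1-2e$ in both configurations. Both weights are then $O(e^{1+\alpha})$, and their difference is $O(e^\alpha\|u\|)$.

If $i$ and $j$ are in the same cluster, both weights are $1+O(e^2)$, their difference is $O(e\|u\|)$, and $y'_j-F_i(y')=O(e)$. Substituting these bounds into (5) proves the lemma. ∎

**Lemma 3.** *Under the same hypotheses, let $(y_t)$ be an orbit in $B(\bar y,\epsilon)$, and put $\rho_t=\|(I-P)y_t\|$. Then*

$$
\rho_{t+1}\le Ce_t^\alpha\rho_t\le\tfrac12\rho_t,\qquad \rho_t\le e_t\le C\rho_t .
$$

*In particular, $e_t=O(\epsilon2^{-t})$ uniformly over such orbits.*

*Proof.* The limit $y_\infty$ lies in $\mathcal F$, so $Py_\infty=y_\infty$. This gives $\rho_t\le e_t$ and $\|Py_t-y_\infty\|\le e_t\le2\epsilon$. Coinciding points have the same image, so $(I-P)F(Py_t)=0$. Lemma 2, applied to $y_t$ and $Py_t$, now gives the first pair of inequalities.

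The terms of $L$ between different clusters are non-negative and vanish at $y_\infty$. Within a cluster, the $(i,j)$ term is within $\|y_{t,i}-y_{t,j}\|^2$ of its limit. By (2),

$$
4\|y_{t+1}-y_t\|^2\le L(y_\infty)-L(y_t)\le2n\rho_t^2 .
$$

Summing the step lengths from time $t$ onward gives $e_t\le C\rho_t$. ∎

*Proof of Theorem 2.* Let $\bar y$ be unstable, and choose $i,j$ such that $\nu=\bar y_i-\bar y_j$ has length $1$. Take two orbits starting in $Z(\bar y,\epsilon)$, and let $u_t$ be their difference. By Lemmas 2 and 3,

$$
u_{t+1}=Pu_t+O\big(\epsilon^\alpha2^{-\alpha t}\|u_t\|\big).
$$

The error coefficients are summable. Hence $\|u_t\|\le C\|u_1\|$ for all $t$, and

$$
Pu_\infty=Pu_1+O(\epsilon^\alpha\|u_1\|). \tag{6}
$$

Let $w$ and $w'$ be the vectors from the $j$th point to the $i$th point in the two limits. They are unit vectors within $O(\epsilon)$ of $\nu$. From $\langle w+w',w-w'\rangle=0$ we obtain $\langle\nu,w-w'\rangle=O(\epsilon\|u_1\|)$.

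Consider the nonzero linear functional $\ell(u)=\langle\nu,(Pu)_i-(Pu)_j\rangle$. Since $\ell(u_\infty)=\langle\nu,w-w'\rangle$, equation (6) gives

$$
|\ell(u_1)|\le C(\epsilon+\epsilon^\alpha)\|u_1\|.
$$

For small $\epsilon$, criterion (a2) shows that $Z(\bar y,\epsilon)$ is thin. Lemma 1 and Proposition 2 complete the proof. ∎

### 5.4 Proof of Theorem 3

*Proof of (b1).* We find an order that $F$ preserves locally. The use of unordered sets as Lipschitz graphs comes from the theory of monotone systems [11].

Let $\bar y$ be unstable. Let $V_1,\dots,V_k$, with $k\ge2$, be a maximal chain of consecutive clusters in contact. Near $\bar y$, these points interact with no others. Put $\sigma_i=(-1)^a$ for $i\in V_a$, and $\sigma_i=0$ outside the chain. Define

$$
\mu(u)=\min\{\sigma_i(u_i-u_j)\mid i,j\text{ lie in adjacent clusters of the chain}\}.
$$

Suppose that $y$ is near $\bar y$ and that no distance in the chain equals $1$. For $i$ in the chain, (5) gives

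$$
DF_i(y)u=u_i+\sum_{j\ne i}\frac{G_{ij}-T_{ij}}{s_i}(u_j-u_i),\qquad T_{ij}=-2\phi'(|y_i-y_j|^2)(y_j-y_i)(y_j-F_i(y)).
$$

For $i,j\in V_a$, the coefficient $(G_{ij}-T_{ij})/s_i$ tends to $1/|V_a|$ as $y\to\bar y$. For adjacent clusters, $(y_j-y_i)(y_j-F_i(y))\to1$, so Assumption 4 gives $T_{ij}\ge G_{ij}$ near $\bar y$.

Thus, on a small ball, $DF_i(y)u$ is a convex combination of the $u_l$ with $l\in V_a$, plus non-negative multiples of $u_i-u_j$ for $j$ in adjacent clusters. If $\mu(u)>0$, the latter terms have the sign of $\sigma_i$ or vanish. It follows that

$$
\sigma_i\big(DF_i(y)u-DF_j(y)u\big)\ge\mu(u) \tag{7}
$$

for all $i,j$ in adjacent clusters.

Let $y,y'$ lie in this ball, with $\mu(y-y')>0$. Along the segment joining them, each distance between points of adjacent clusters is strictly monotone, so it equals $1$ at most once. Since $F$ is continuous, (7) and the mean value theorem give

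$$
\mu(F(y)-F(y'))\ge\mu(y-y').
$$

The difference of two limits in the ball with the type of $\bar y$ has $\mu=0$. Therefore $\mu(y-y')\le0$ for all $y,y'\in Z(\bar y,\epsilon)$. As $\mu(\sigma)=2$, criterion (a2) and Lemma 1 apply. ∎

*Proof of (b2).* Let $\tilde\phi$ be the analytic extension, and put $\kappa=-2\tilde\phi'(1)\ge0$. If $\kappa=0$, Theorem 2 applies, so assume $\kappa>0$. By the proof of Lemma 1, it suffices to treat the orbits in $Z(\bar y,\epsilon)$ whose BMS graph is always a given $\Gamma$. For small $\epsilon$, this graph contains all edges within clusters. Its other edges, which we call cross edges, join clusters in contact.

Suppose that there is no cross edge. The orbits then follow $F^\Gamma$, for which the proof of Lemma 2 holds with $\alpha=2$. The proofs of Lemma 3 and Theorem 2 apply with $F^\Gamma$ in place of $F$.

Otherwise, define $F^\Gamma$ near $\bar y$ using $\tilde\phi$. It is analytic and fixes $\bar y$. Let $m_i$ be the size of the cluster of $i$, and put $\nu_{ij}=\bar y_i-\bar y_j$. By (5), $A=DF^\Gamma(\bar y)$ is given by

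$$
(Au)_i=(Pu)_i+\frac\kappa{m_i}\sum_{j:\ \{i,j\}\text{ is a cross edge}}\langle\nu_{ij},u_i-u_j\rangle\nu_{ij}.
$$

This operator is self-adjoint and positive semidefinite for the inner product $\sum_im_i\langle u_i,v_i\rangle$. Its Rayleigh quotient at $u=\bar y$ exceeds $1$, so its largest eigenvalue exceeds $1$.

Using this inner product, split $u=u^++u^-$ along the top eigenspace and its orthogonal complement. Differences of orbits satisfy $u_{t+1}=Au_t+O(\epsilon\|u_t\|)$. For small $\epsilon$, the cone $\|u^+\|>\|u^-\|$ is invariant, and $\|u_t^+\|$ grows geometrically in it. Differences of orbits that stay in the ball must avoid this cone. Criterion (a2) finishes the proof. ∎

### 5.5 Proof of Theorem 4

Statement (c2) follows by applying Lemma 3 to a tail of the orbit.

*Proof of (c1).* Near a stable fixed point, the weights between clusters vanish. Lemmas 2 and 3 then hold with $\alpha=2$ as soon as $\phi$ is Lipschitz near $0$. This gives the upper bound, and $\rho_t\le e_t\le C\rho_t$ for large $t$.

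Consider one cluster of size $m$ at a late time. Let $\xi_i$ and $\xi_i'$ be its points before and after an update, each centered at their mean. With $c=-\phi'(0)$, Taylor expansion gives

$$
\xi_i'=\frac{2c}m\sum_j\langle\xi_i,\xi_j\rangle\xi_j+O(\|\xi\|^5).
$$

Thus $\langle\xi,\xi'\rangle\ge2cm^{-2}\|\xi\|^4-O(\|\xi\|^6)$. Combining the clusters, $\rho_{t+1}\ge c'\rho_t^3$ for some $c'>0$ and all large $t$.

By Theorem 1, the data for which two points ever coincide form a thin set. For the other data, $\rho_t>0$ if some cluster has two members. Then $e_{t+1}\asymp e_t^3$ and $\log(1/e_t)\asymp3^t$. ∎

*Proof of (c3).* The map $F$ preserves lines and commutes with isometries, and distant isolated points do not move. So we may take $n=3$ and $d=1$.

Put the points at $-p$, $0$ and $q=1-\delta$, with $0<\delta<p$ small. The outer points do not interact. Write $A=\phi(p^2)$, $B=\phi(q^2)$ and $\eta=\delta-p/2$. The updated points are

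$$
-\frac p{1+A},\qquad\frac{Bq-Ap}{1+A+B},\qquad\frac q{1+B}.
$$

Hence

$$
p'=\frac{p(1-A^2+B)+Bq(1+A)}{(1+A)(1+A+B)},\qquad
\eta'=\eta+\frac{Bq}{1+B}+\frac{B\big(q+\frac{Ap}{1+A}\big)}{2(1+A+B)}. \tag{8}
$$

For both kernels, (8) extends analytically around $p=\delta=0$, with $A=1+O(p^2)$ and $B=\kappa\delta+O(\delta^2)$. Its linear part is

$$
p'=\tfrac\kappa2\delta,\qquad\delta'=-\tfrac12p+\big(1+\tfrac{3\kappa}2\big)\delta .
$$

For the biweight, $\kappa=2$ and the eigenvalues are $\lambda_\pm=2\pm\sqrt{7/2}$. The eigenline of $\lambda_-$ is $\delta=\lambda_-p$. For the triweight, $\kappa=0$ and the eigenvalues are $0$ and $1$. The eigenline of $0$ is $\delta=p/2$.

In both cases the strong stable manifold theorem gives a local invariant analytic curve tangent to this eigenline. Invertibility is not needed: the curve comes from the analytic implicit function theorem in the space of sequences that are $O(2^{-t})$, by Irwin's method [12].

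On this curve, small $p>0$ implies $0<\delta<p$ and $0<p'<p/2$. These are therefore true BMS orbits, and their limits have a contact. The steps have length $O(p_t)$, so $e_t\asymp p_t$. Finally, $p'=\lambda_-p+O(p^2)$ for the biweight, and $p'=p^2/2+O(p^3)$ for the triweight. ∎

### 5.6 Proof of Theorem 5

It suffices to take $n=3$. We construct $w(r)=\phi(r^2)$ so that the first step has a weight matrix of rank two and the second step lands on a stable curve.

Let $T_A(p,\eta)=(p',\eta')$ be the map (8) with $B=\delta^2$ and with $A$ as a free parameter. As in Section 5.5, $T_1$ has an analytic strong stable curve $\eta=\chi(p)$, with $\chi(p)=O(p^2)$. On this curve, $p'=p^2/8+O(p^3)$. Put

$$
H(p,\eta,A)=\eta'-\chi(p').
$$

**A reference orbit.** For small $\epsilon>0$, take $p_0=\epsilon$ and $\delta_0\in[\epsilon/4,3\epsilon/4]$. Set

$$
B_0=\delta_0^2,\qquad A_0=\sqrt{1-B_0^2},\qquad A_1=\tfrac12(1+A_0),
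$$

$$
(p_1,\eta_1)=T_{A_0}(p_0,\eta_0),\qquad(p_2,\eta_2)=T_{A_1}(p_1,\eta_1).
$$

Then $p_1$ is of exact order $\epsilon^2$, and $H(p_1,\eta_1,A_1)=\delta_0-\epsilon/2+O(\epsilon^2)$. By the intermediate value theorem we may choose $\delta_0$ so that this vanishes.

Now $p_2=O(\delta_1^2+\epsilon^6)$ and $\delta_1-p_1/2+O(\delta_1^2)=\chi(p_2)$. Since $\delta_1=O(\epsilon)$, it follows that

$$
\delta_1=(1+o(1))\,p_1/2,\qquad0<p_2=O(\epsilon^4).
$$

**Compensating for dilation.** Replace the gaps $(p_1,q_1)$ by $(rp_1,rq_1)$, and regard $H$ as a function of $(r,A)$. At $(1,A_1)$, formula (8) gives

$$
\partial_rH=-1+o(1),\qquad\partial_AH=-\big(\tfrac18+o(1)\big)\delta_1^2+O(\epsilon^6)<0 .
$$

Here we used $\chi'(p_2)=O(\epsilon^4)$ and $\partial_Ap'=O(\epsilon^2)$. So there is a strictly decreasing analytic function $A(r)$ near $r=1$, with $A(1)=A_1$ and $H(r,A(r))=0$.

**The kernel.** Prescribe $w$ on five disjoint intervals:

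- $w=1$ on $[0,2p_2]$;
- $w(r)=A(r/p_1)$ near $p_1$;
- $w=A_0$ near $p_0$;
- $w=B_0$ near $q_0$;
- $w(r)=(1-r)_+^2$ for $r\ge1-2\delta_1$.

The intervals occur in this order, and $1>A_1>A_0>B_0>4\delta_1^2$. We can fill the gaps with piecewise polynomials so that $w$ is $C^1$ and non-increasing. Then $\phi(s)=w(\sqrt s)$ satisfies Assumption 1, and Assumption 3 with $\alpha=1$.

The kernel is $C^2$ and compactly supported. Its profile is convex and consists of finitely many pieces, each analytic up to its endpoints. It therefore satisfies Assumptions 1–4 of [4].

**The open set.** Embed the configuration with gaps $(p_0,q_0)$ in a line of $\mathbb R^d$. Throughout a neighborhood of it in $\mathbb R^{3d}$, the weight matrix is

$$
\begin{pmatrix}1&A_0&0\\A_0&1&B_0\\0&B_0&1\end{pmatrix},
$$

with determinant $1-A_0^2-B_0^2=0$. After row normalization, its range is spanned by $(1,1,1)$ and a vector $v$ with gaps $(p_1,q_1)$. Every $y$ in the neighborhood therefore has $F_i(y)=z+v_iz'$, with $z,z'\in\mathbb R^d$ and $r=\|z'\|$ close to $1$.

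This configuration is collinear, with gaps $(rp_1,rq_1)$. Since $H(r,A(r))=0$, its image lies on the stable curve of $T_1$. From then on the orbit follows $T_1$, and it converges to an unstable limit with $e_{t+1}\asymp e_t^2$. ∎

### 5.7 Proof of Theorem 6

We first choose the values of the weight function at certain distances so as to obtain an approximately self-similar orbit. We then choose its slopes at those distances so as to make the orbit attracting. The second step is a form of stabilization by periodic gains, familiar in control theory [13].

**Geometry.** Take coplanar unit vectors $\nu_1,\nu_2,\nu_3$ with Gram matrix

$$
N=\begin{pmatrix}1&1/3&-7/9\\1/3&1&1/3\\-7/9&1/3&1\end{pmatrix}.
$$

Their mutual distances exceed $1$. The essential property is

$$
N_{12}N_{23}N_{31}=-\tfrac7{81}<0,
$$

which no three vectors on a line can have.

We work near the fixed point with four clusters $V_0,\dots,V_3$, each of size $m$, located at $0,\nu_1,\nu_2,\nu_3$. Any further points are placed far away. Put $\epsilon=1/m$, and single out an index $*\in V_0$. Let $c_0,\dots,c_3$ be the current cluster means, and define

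$$
\gamma_b=1-\|c_b-c_0\|\quad(b=1,2,3),\qquad o_j=1-\|y_j-y_*\|\quad(j\notin V_0).
$$

Let $\hat\nu_b$ be the unit vector from $c_0$ to $c_b$, and let $\hat N$ be the Gram matrix of these vectors.

Our kernel will satisfy $\phi(r^2)=\psi(1-r)+O((1-r)^2)$ as $r\uparrow1$, for a Lipschitz function $\psi$ with $\psi(0)=0$. Suppose that the cluster diameters are $O(\tau)$, that $\gamma$ and $o$ are $O(\tau)$, and that the edges between clusters are exactly the pairs $\{*,j\}$ with $j\notin V_0$. Let $f_b$ be the mean of $\psi(o_j)$ over $j\in V_b$. Up to errors $O(\tau^2)$, one update gives

$$
y_i'=c_0\ \ (i\in V_0\setminus\{*\}),\qquad y_*'=c_0+\sum_bf_b\hat\nu_b,\qquad y_j'=c_b-\epsilon\psi(o_j)\hat\nu_b\ \ (j\in V_b). \tag{9}
$$

To the same accuracy, for $j\in V_b$ and $i\in V_0\setminus\{*\}$,

$$
\gamma'=\gamma+\epsilon(\hat N+I)f,\qquad o_j'=\gamma_b+(\hat Nf)_b+\epsilon\psi(o_j), \tag{10}
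$$

$$
1-\|y_j'-y_i'\|=\gamma_b+\epsilon\psi(o_j). \tag{11}
$$

We call (10), with $\hat N=N$ and without errors, the *model*.

**A self-similar solution.** For large $m$ and small $\eta>0$, put

$$
\lambda=1-4\epsilon,\qquad f^*=(1+\eta,\,3,\,1-\eta),\qquad\gamma^*=-\tfrac14(N+I)f^*,\qquad\lambda o^*=\gamma^*+(N+\epsilon I)f^* .
$$

The vectors $(1,3,1)$ and $(1,0,-1)$ are eigenvectors of $N$, with eigenvalues $11/9$ and $16/9$. Hence, componentwise,

$$
\lambda o^*=\big(\tfrac23+\epsilon\big)(1,3,1)+\eta\big(\tfrac{13}{12}+\epsilon\big)(1,0,-1)>0,\qquad\gamma^*+\epsilon f^*<0. \tag{12}
$$

The model has the solution $\gamma_t=\lambda^t\gamma^*$, $o_{t,j}=\lambda^to_b^*$ for $j\in V_b$, provided that

$$
\psi(\lambda^to_b^*)=\lambda^tf_b^*\qquad(t\in\mathbb Z,\ b=1,2,3). \tag{13}
$$

These conditions are compatible with a strictly increasing $\psi$. At $\eta=0$, the nodes and values in (13) are proportional. Since $3$ is not an integer power of the rational number $\lambda$, the only ties are between $b=1$ and $b=3$ at equal $t$. By (12), taking $\eta>0$ small enough, depending on $m$, breaks these ties in the same direction for nodes and values.

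**Choice of slopes.** Put $\Theta_t=\operatorname{diag}(\psi'(\lambda^to_b^*))_{b=1}^3$, and linearize the model along this solution. Let $g\in\mathbb R^3$ be the perturbation of $\gamma$, and let $v\in\mathbb R^3$ consist of the cluster means of the perturbation of $o$. They evolve by

$$
(g,v)\mapsto\big(g+\epsilon(N+I)\Theta_tv,\ \ g+(N+\epsilon I)\Theta_tv\big). \tag{14}
$$

The deviations from the mean in $V_b$ are multiplied by $\epsilon(\Theta_t)_{bb}$.

Define $\theta$ by $\epsilon\theta^4=81/14$. Let $\mathbf e_b$ be the standard basis of $\mathbb R^3$ and $E_b=\mathbf e_b\mathbf e_b^\top$, with indices modulo $3$. Consider the five consecutive slope matrices

$$
\theta E_b,\quad\theta E_{b+1},\quad\theta E_{b+2},\quad\theta E_b,\quad0. \tag{15}
$$

Start (14) from $(g,g)$ with $\|g\|=1$, and let $m\to\infty$. After three steps the first component is $g+O(\epsilon\theta^3)=g+O(1/\theta)$. The $b$th entry of the second component is $-\frac7{81}\theta^3g_b+O(\theta^2)$. After five steps, both components therefore equal

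$$
R_bg+O(1/\theta),\qquad R_bg:=g-\tfrac12g_b(N+I)\mathbf e_b .
$$

Since $(N+I)_{bb}=2$, the map $R_b$ is the orthogonal projection onto $\{g_b=0\}$ for the inner product with matrix $(N+I)^{-1}$. The three planes meet only at $0$. So $R_3R_2R_1$ has norm less than $1$, independently of $m$.

Let $\Theta_t$ run through (15) for $b=1,2,3$, with period $15$. The last step of a period removes the deviations and maps into $\{v=g\}$. On this subspace, the linearized period map tends to $R_3R_2R_1$, while $\lambda^{15}\to1$. Fix $m$ so large that the period map has spectral radius less than $\lambda^{15}$. This inequality persists when the zero diagonal entries of the $\Theta_t$ are replaced by a small positive number. We make this replacement, and then fix $\eta$ as above.

**The kernel.** There is a $C^1$ function $\psi$ on $(0,\infty)$ with $\psi'>0$, with the values (13) and the chosen slopes, and with

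$$
\psi(\lambda^{15}x)=\lambda^{15}\psi(x).
$$

We may take it analytic. Indeed, $\log\psi(e^x)-x$ is periodic, so it can be approximated in $C^1$ by a trigonometric polynomial. A small trigonometric Hermite interpolant then restores the finitely many prescribed values and slopes in a period.

By self-similarity, $\psi'$ lies between positive constants. If $\lambda^{t+1}o_2^*<x\le\lambda^to_2^*$, then (12) and (13) give $\psi(x)\le3\lambda^t<3x/2$. In particular, $\psi(1/2)<1$. Define

$$
\phi(s)=\psi\big(\tfrac{1-s}2\big)+\big(1-\psi(\tfrac12)\big)(1-s)^2\quad(0\le s<1),\qquad\phi(s)=0\quad(s\ge1).
$$

This function has the regularity stated in the theorem and the expansion used in (9).

**The true dynamics.** Put $\zeta_t=\lambda^{-t}(\gamma_t,o_t)-(\gamma^*,o^*)$, with $o_b^*$ repeated over $V_b$. As long as (9) applies with $\tau=\lambda^t$ and $\zeta_t$ is small,

$$
\zeta_{t+1}=\Psi_t(\zeta_t)+O\big(\lambda^t+\|\hat N_t-N\|\big). \tag{16}
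$$

The maps $\Psi_t$ are $15$-periodic in $t$, are $C^1$ near $0$, and fix $0$. Their composition over a period has a derivative at $0$ of spectral radius less than $1$, so it is a local contraction in a suitable norm. Consequently, for each small $r>0$ there is $r'>0$ such that $\|\zeta_t\|<r$ persists, provided that $\zeta_{t_0}$ and all errors so far in (16) have norm below $r'$.

By (12), we can choose $r$ so that $\|\zeta_t\|<r$ implies

$$
o_{t,j}>0,\qquad\gamma_{t,b}+\epsilon\psi(o_{t,j})\le-c\lambda^t\quad(j\in V_b) \tag{17}
$$

for a constant $c>0$.

Take $t_0$ large, and put $\tau=\lambda^{t_0-1}$. As the configuration at time $t_0$, place $V_0\setminus\{*\}$ at $0$, place $*$ at $\tau\sum_bf_b^*\nu_b$, and place $V_b$ at $(1-\tau(\gamma_b^*+\epsilon f_b^*))\nu_b$. This configuration has the required graph, and $\zeta_{t_0}=O(\lambda^{t_0})$. The same holds throughout a sufficiently small open neighborhood of it.

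We claim that every orbit from this neighborhood keeps the required graph, satisfies $\|\zeta_t\|<r$, and has cluster diameters at most $C_0\lambda^t$. Choose $C_0$ to exceed twice the constant given by the leading terms of (9) when $\|\zeta_t\|<r$, and then take $t_0$ large. Suppose the claim holds up to time $t$.

1. By (9), the diameter bound holds at time $t+1$, and the step at each time $s\le t$ has length $O(\lambda^s)$.
2. The total displacement is therefore $O(\lambda^{t_0})$. So $V_1,V_2,V_3$ stay out of each other's range, and all errors so far in (16) are $O(\lambda^{t_0})$, hence below $r'$. This gives $\|\zeta_{t+1}\|<r$.
3. By (11) and (17), the edges $\{*,j\}$ persist, and no other edge between clusters appears.

The claim follows by induction. Thus $\gamma_t\to0$, and the limit has three contacts. The step bounds give $e_t=O(\lambda^t)$. Since $\gamma$ is a Lipschitz function of the configuration and $|\gamma_{t,b}|\ge c\lambda^t$ by (17), we conclude that $e_t\asymp\lambda^t$. ∎

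## 6 Conclusion

The conjecture of Yamasaki and Tanaka holds in every dimension under Assumptions 2 and 3, and it can fail when either assumption is removed. Table 1 lists the consequences for the smoothly truncated kernels tabulated in [4]. In each case, convergence is cubic outside $\mathcal X$.

**Table 1.** Exceptional sets and convergence rates.

| Kernel | $\phi(s)$ | $\mathcal X$ is proved thin | Rate on $\mathcal X$ |
|---|---|---|---|
| Quadweight | $(1-s)_+^3$ | for all $d$ | at least cubic |
| Triweight | $(1-s)_+^2$ | for all $d$ | at least quadratic, and this is attained |
| Biweight | $(1-s)_+$ | for $d=1$; see (b2) for $d\ge2$ | can be linear |
| Profile $(1-u)_+^{3/2}$ | $(1-s)_+^{1/2}$ | for $d=1$ | not studied here |

The last two kernels remain open for $d\ge2$. For the biweight, Theorem 3 leaves only orbits whose graph changes infinitely often. Theorem 6 shows that a proof of the conjecture in this case must use more than interior analyticity and two-sided bounds on $\phi'$.
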